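# Pooled Optimism: Near-Tight Bounds for Online SLA Decomposition over Smoothed Domains with Finite Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

An end-to-end Service Level Agreement (SLA) must be split among $D$ network domains whose costs and latencies are learned from noisy reports. When each domain has a fixed finite menu of targets, the Odin algorithm of Cheng et al. has regret and hard constraint violation $\widetilde O(D\sqrt N)$ over $N$ rounds, which is optimal in the worst case. We determine how far this can be improved when the domains are drawn independently from smooth distributions, a model that includes random perturbations of arbitrary instances. Fix the menu size, the number of additive SLAs and a sufficiently large smoothness parameter, and let the reports carry independent unit noise. Then the minimax expected value of the larger of regret and violation is
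$$D+\min\{\sqrt{DN},\,D^2\}$$
up to logarithmic factors. The lower bound holds even if the distribution is known. The matching algorithm needs no knowledge of it and keeps the worst-case guarantee. We also construct a smooth distribution on which Odin, run with the identity kernel, has violation of order $\min\{D\sqrt N,D^3\}$ up to logarithmic factors.

## 1 Introduction

A network slice crosses many separately managed segments, and its end-to-end (E2E) latency is the sum of theirs. An orchestrator gives each segment, or domain, a target. It seeks the cheapest targets that together meet the SLA, but it sees only noisy reports of what each target delivers and costs.

**Online SLA decomposition:** Cheng et al. [1] cast this task as constrained online learning. Their algorithm, Odin, keeps lower confidence bounds for every domain and solves the decomposition problem with these bounds in place of the true values. Its guarantee is a sum of $D$ single-domain guarantees.

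A simple calculation suggests that this may be wasteful. After $t$ reports with unit noise, each domain's latency is known to within about $1/\sqrt t$. The E2E latency is then known to within about $\sqrt{D/t}$, because independent errors partly cancel. Odin subtracts a confidence width in every domain, so it acts as if it had $D/\sqrt t$ of spare latency. We ask whether a learner can benefit from the cancellation, and by how much.

### 1.1 Challenges

**Selection defeats cancellation:** Errors cancel for a fixed decomposition. A learner chooses among exponentially many decompositions, and its sample counts depend on the errors themselves. If every domain has two nearly tied targets, regret of order $D\sqrt N$ is unavoidable (Remark 3.2). Any improvement must use the rarity of near ties.

**Coupling creates new ties:** Perturbing the domains separates the targets within each domain. The SLA, however, turns the problem into a knapsack, in which very different decompositions can have almost equal cost and latency. Moreover, regret is signed: a learner can earn negative regret by violating the SLA. A lower bound must allow for this.

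### 1.2 Contributions

Throughout, menus are finite, SLAs are additive, the domains are independent and smooth (Assumption 3.1), and domain $i$ has independent noise of level $\sigma_i\le1$ (Assumption 3.2). Put $S=\sum_i\sigma_i^2$. In this summary, the menu size, the number of SLAs and the smoothness parameter $\phi\ge256$ are fixed, and $D$ is large.

**A lower bound for all algorithms:** On one smooth distribution, every algorithm has an expected maximum of regret and violation of $\widetilde\Omega(D+\min\{\sqrt{SN},DS\})$ (Theorem 6.3).

**A matching algorithm:** Pooled-Odin removes the confidence width of each frequently used target and adds one shared allowance to the SLA. It attains the lower bound up to logarithmic factors on every smooth distribution (Theorem 5.6).

**A separation from Odin:** On the same construction, with unit noise and the identity kernel, Odin does spend its apparent spare latency (Theorem 7.1). A sharper analysis of Odin therefore cannot give the improvement.

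For unit noise, the rates are as follows, up to logarithmic factors.

| Horizon | Minimax rate on smooth distributions | Odin's violation on our example |
|---|---|---|
| $\ln^4D\lesssim N\le D$ | $D$ | $D\sqrt N$ |
| $D\le N\le D^3$ | $\sqrt{DN}$ | $D\sqrt N$ |
| $D^3\le N\le D^4$ | $D^2$ | $D\sqrt N$ |
| $N\ge D^4$ | $D^2$ | $D^3$ |

The gains concern growth in $D$, as when domains are individual hops or network functions.

## 2 Background and Related Work

### 2.1 Smoothed Analysis

Smoothed analysis [2] evaluates an algorithm on adversarial inputs after a random perturbation. Beier and Vöcking [3] showed that the optimum of a perturbed binary program is unlikely to have a close competitor, either feasible or barely infeasible. Lemma 5.5 is a version of their result. Lueker [4] showed that a random knapsack with $D$ items has integrality gap $O(\ln^2D/D)$. Lemma 6.1 is a variant, proved with his subset-sum martingale [5]. We use these known phenomena as tools and prove the forms we need.

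### 2.2 Related Work

**Constrained bandits and SLA decomposition:** Odin adapts the optimistic method of Xu et al. [6], which controls hard violation. Zhou and Ji [7] treat violations that may cancel across rounds. Kobayashi et al. [8] extend online SLA decomposition to request contexts and cumulative resource budgets. For one domain with a finite menu, Chen, Gangrade and Saligrama [9] prove logarithmic gap-dependent bounds, and we use their per-round loss. Polylogarithmic Bayesian regret for a fixed number of arms goes back to Lai [10]. Saturation in $N$ is thus to be expected. Our question is how its level, and the approach to it, depend on $D$.

**Combinatorial semi-bandits:** With a known feasible set, summing per-item widths is worst-case optimal up to logarithmic factors [11]. For independent noise, Combes et al. [12] and Degenne and Perchet [13] combine widths in quadrature. This is the closest algorithmic idea to ours. Their squared widths, however, carry a factor of order $\ln t+D\ln\ln t$, which pays for adaptive sample counts. The total width therefore remains at least of order $D/\sqrt t$. We avoid this factor by truncating sample counts at a common deterministic value. Semi-bandits with knapsacks [14] constrain consumption over the whole horizon, whereas our constraint applies in each round.

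To our knowledge, the smoothed rate was not previously known for the model studied here.

## 3 System Model and Problem Formulation

### 3.1 Problem Formulation

There are $D\ge2$ domains, each with a menu $[K]$ of $K\ge2$ targets, and $m\ge1$ additive SLAs. Target $a$ of domain $i$ has an unknown vector of *entries*
$$\theta^i(a)=(\theta^i_0(a),\dots,\theta^i_m(a))\in[0,1]^{m+1}.$$
Entry $0$ is the cost and entry $j\ge1$ is the contribution to SLA $j$. For $m=1$, these are the functions $g^i$ and $f^i$ of [1]. For a decomposition $x\in[K]^D$, put $F_j(x)=\sum_i\theta^i_j(x^i)$. Given fixed thresholds $L_1,\dots,L_m$, the problem is
$$\min_{x\in[K]^D}F_0(x)\quad\text{s.t.}\quad F_j(x)\le L_j,\quad j=1,\dots,m. \tag{1}$$
Let $x_*$ be an optimal solution and put $L_0=F_0(x_*)$. As in [1], infeasible slices are rejected, so all performance metrics are defined to be zero on them. We call a distribution over instances an *ensemble*.

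**Assumption 3.1 ($\phi$-smooth ensemble).** The arrays $\theta^1,\dots,\theta^D$ are independent. For every entry $\xi$, every measurable function $\zeta$ of the other entries, and every $s>0$,
$$\Pr(\zeta\le\xi\le\zeta+s)\le\phi s.$$

**Remark 3.1.** Necessarily $\phi\ge1$. The assumption holds if an adversary picks a subinterval of $[0,1]$ of length $1/\phi$ for each entry, and the entries are drawn independently and uniformly from these intervals. It also holds, with $\phi$ independent of $D$, if each function is drawn independently from a fixed Gaussian process prior with a nonsingular kernel matrix, conditioned to take values in $[0,1]$. We assume no strictly feasible point.

### 3.2 Formulation for Online Learning

In round $t=1,\dots,N$, the orchestrator chooses $x_t$, and each domain $i$ reports $\theta^i(x_t^i)$ plus noise.

**Assumption 3.2 (Noise).** The noise vectors are independent across domains and rounds, and independent of the instance. Their law depends only on the domain and the target. Each coordinate in domain $i$ is centered and $\sigma_i$-sub-Gaussian, with known $\sigma_i\in(0,1]$.

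We write $S=\sum_i\sigma_i^2\le D$. The regret and hard violation of [1] are
$$R_N=\sum_{t=1}^N\bigl(F_0(x_t)-L_0\bigr),\qquad V_N=\sum_{t=1}^N\max_{j\ge1}\bigl(F_j(x_t)-L_j\bigr)^+.$$
Following [9], we also use
$$\Delta(x)=\max_{0\le j\le m}\bigl(F_j(x)-L_j\bigr),\qquad \mathcal L_N=\sum_{t=1}^N\Delta(x_t).$$
Every $x$ is infeasible or costs at least $L_0$. Hence $0\le\Delta(x)\le D$ and $\Delta(x_*)=0$. Also $0\le\max\{R_N,V_N\}\le\mathcal L_N$. Our upper bounds apply to $\mathcal L_N$, and our lower bounds apply to the smaller quantity $\max\{R_N,V_N\}$.

**Sampling heterogeneity:** In [1], a round lasts $\tau^{\mathrm{DM}}$ time units, and domain $i$ is polled every $\tau^i$ units with noise level $R^i$. Averaging within a round gives $\sigma_i=R^i\sqrt{\tau^i/\tau^{\mathrm{DM}}}$. The metrics over a window $T$ are those above, multiplied by $\tau^{\mathrm{DM}}$, with $N=T/\tau^{\mathrm{DM}}$.

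**Remark 3.2 (The worst case).** For fixed $K$, the guarantee of [1] is $\widetilde O(D\sqrt N)$. A standard argument shows that this is tight for unit noise. Make the SLAs slack, and give domain $i$ two targets with costs $\frac12\pm\sigma_i/(4\sqrt N)$ in random order. Under Gaussian noise, swapping one domain's order changes the law of the history by KL divergence $1/8$. Each domain therefore errs in each round with probability at least $3/8$, and $\mathbb ER_N\ge\frac3{16}\sqrt N\sum_i\sigma_i$.

## 4 Pooled Surrogate Model

By Assumption 3.2, we may suppose that each pair $(i,a)$ has an infinite sequence of independent reports, drawn in advance and revealed one per use. Let $\hat\theta^i_{j,n}(a)$ be the mean of coordinate $j$ over the first $n$ of them. It is defined even if they have not all been revealed. Let $n^i_t(a)$ count the uses of $(i,a)$ before round $t$. For $\delta\in(0,1)$, put
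$$\Lambda=\ln\frac{4(m+1)KDN}{\delta},\qquad \omega_i(n)=\sigma_i\sqrt{\frac{2\Lambda}{n}},\qquad p(n)=\sqrt{\frac{2S\Lambda}{n}}.$$
Here $\omega_i$ is the width for one domain and $p$ is the pooled width.

In round $t$, sample counts are capped at $h_t=\lceil t/2\rceil$. With $n=n^i_t(a)\ge1$, the surrogate is
$$\tilde\theta^i_{j,t}(a)=\begin{cases}\hat\theta^i_{j,h_t}(a)&\text{if }n\ge h_t,\\[2pt] \hat\theta^i_{j,n}(a)-2\omega_i(n)&\text{if }n<h_t.\end{cases} \tag{2}$$
In the first case we call the target *saturated*. A saturated target has no width of its own. Write $\tilde F_{j,t}(x)=\sum_i\tilde\theta^i_{j,t}(x^i)$.

## 5 Algorithm Design and Theoretical Analysis

### 5.1 Algorithm Overview

> **Algorithm 1: Pooled-Odin**
>
> **Input:** thresholds $L_1,\dots,L_m$, noise levels $\sigma_i$, horizon $N$, failure probability $\delta$.
>
> 1. In rounds $t\le K$, play $x_t=(t,\dots,t)$.
> 2. In rounds $t>K$, play a minimizer of $\tilde F_{0,t}(x)$ subject to $\tilde F_{j,t}(x)\le L_j+p(h_t)$ for $j=1,\dots,m$. If no $x$ qualifies, play any decomposition.

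**Computation and communication:** Each round solves the same kind of separable auxiliary problem as Odin and uses the same reports. Neither the ensemble nor $\phi$ is an input.

### 5.2 Theoretical Analysis

In this section, implied constants depend only on $m$. For the first three lemmas, fix a feasible instance. Let $\bar x$ be a second decomposition that depends only on the instance. It will be chosen in Lemma 5.3.

**Lemma 5.1 (Concentration).** With probability at least $1-\delta$, for all $i,a,j$, all $n\le N$, and both $z\in\{x_*,\bar x\}$,
$$|\hat\theta^i_{j,n}(a)-\theta^i_j(a)|\le\omega_i(n),\qquad \Bigl|\sum_i\hat\theta^i_{j,n}(z^i)-F_j(z)\Bigr|\le p(n).$$

*Proof.* The two errors are sub-Gaussian with variance proxies $\sigma_i^2/n$ and $S/n$. Each inequality fails with probability at most $2e^{-\Lambda}$, and there are $(m+1)N(KD+2)\le2(m+1)KDN$ of them. ∎

The next lemma is the main step. It shows that the algorithm pays individual widths only in proportion to its disagreements with a reference decomposition, which it need not know. Let $N^i(a)$ be the total number of uses of $(i,a)$, and let $M$ be the number of rounds with $x_t\ne x_*$.

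**Lemma 5.2 (Paying only for disagreements).** On the event of Lemma 5.1, for both $z\in\{x_*,\bar x\}$,
$$\mathcal L_N\le KD+8\sqrt{S\Lambda M}+23\sqrt\Lambda\,Q(z),\qquad Q(z):=\sum_i\sum_{a\ne z^i}\sigma_i\sqrt{N^i(a)}.$$

*Proof.* The first $K$ rounds contribute at most $KD$. Fix $t>K$ and a coordinate $j$. Write $h=h_t$ and omit $j,t$ from the entries.

Every target satisfies $\tilde\theta^i(a)\le\hat\theta^i_h(a)$. For a saturated target this is an equality. For a target with $n<h$ samples,
$$\hat\theta^i_n(a)-2\omega_i(n)\le\theta^i(a)-\omega_i(h)\le\hat\theta^i_h(a).$$
Thus $\tilde F_{j,t}(x_*)\le L_j+p(h)$ for all $j=0,\dots,m$. In particular, $x_*$ is feasible for the auxiliary problem, and so
$$\tilde F_{j,t}(x_t)\le L_j+p(h),\qquad j=0,\dots,m. \tag{3}$$

Next write
$$F_j(x_t)-\tilde F_{j,t}(x_t)=\sum_i(\theta^i-\hat\theta^i_h)(z^i)+\sum_iE_i,$$
where $E_i=(\theta^i-\tilde\theta^i)(x^i_t)-(\theta^i-\hat\theta^i_h)(z^i)$. The first sum is at most $p(h)$. With $n=n^i_t(x^i_t)$, there are three cases.

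- If $x_t^i$ is saturated and equals $z^i$, then $E_i=0$.
- If $x_t^i$ is saturated and differs from $z^i$, then $E_i\le2\omega_i(h)\le4\omega_i(n)$, since $n<2h$.
- If $x_t^i$ is not saturated, then $E_i\le3\omega_i(n)+\omega_i(h)\le4\omega_i(n)$.

Let $I_t$ be the set of domains in the last two cases. Together with (3), this gives
$$\Delta(x_t)\le4\sqrt{S\Lambda/t}+4\sum_{i\in I_t}\omega_i\bigl(n^i_t(x^i_t)\bigr). \tag{4}$$

Sum (4) over the rounds $t>K$ with $x_t\ne x_*$. The first term contributes at most $8\sqrt{S\Lambda M}$. For $a\ne z^i$, the widths of $(i,a)$ add up to at most $2\sigma_i\sqrt{2\Lambda N^i(a)}$.

It remains to count unsaturated uses of $z^i$. At such a use, $n\le(t-1)/2$, so
$$n\le t-1-n\le\sum_{a\ne z^i}N^i(a).$$
Different uses have different values of $n$. Their widths therefore add up to at most $2\sigma_i\sqrt{2\Lambda}\sum_{a\ne z^i}\sqrt{N^i(a)}$. The second term of (4) contributes at most $16\sqrt{2\Lambda}\,Q(z)\le23\sqrt\Lambda\,Q(z)$ in total. ∎

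We now choose $\bar x$ by the Shapley–Folkman rounding argument [15]. For a probability vector $\lambda\in\mathbb R^{m+1}$, define the *margin*
$$d^i_\lambda(a)=\Bigl|\lambda\cdot\theta^i(a)-\min_{a'\ne a}\lambda\cdot\theta^i(a')\Bigr|.$$

**Lemma 5.3 (Reference decomposition).** There are $\lambda$ and $\bar x$ such that every $x$ satisfies
$$\sum_{i:\,x^i\ne\bar x^i}d^i_\lambda(x^i)\le\Delta(x)+m+1.$$

*Proof.* Let each domain use a probability vector $\pi^i$ on its menu. By the minimax theorem,
$$v:=\min_\pi\max_{0\le j\le m}\Bigl(\sum_{i,a}\pi^i(a)\theta^i_j(a)-L_j\Bigr)=\max_\lambda\min_x\sum_j\lambda_j\bigl(F_j(x)-L_j\bigr).$$
The optimal $\pi$ form a polytope defined by nonnegativity, $D$ equations and $m+1$ inequalities. A vertex has at most $D+m+1$ nonzero coordinates, so at most $m+1$ of its domains are mixed. Rounding these domains arbitrarily gives an $x$ with $0\le\Delta(x)\le v+m+1$. Hence $v\ge-(m+1)$.

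Take an optimal $\lambda$, and let $\bar x^i$ minimize $\lambda\cdot\theta^i(a)$. Then
$$\Delta(x)\ge\sum_j\lambda_j\bigl(F_j(x)-L_j\bigr)=v+\sum_{i:\,x^i\ne\bar x^i}d^i_\lambda(x^i).\qquad∎$$

The next two lemmas use smoothness. If $Y\in[0,\infty]$ satisfies $\Pr(Y<s)\le cs$ for all $s>0$, then
$$\mathbb E\frac1{Y+\epsilon}=\int_0^\infty\frac{\Pr(Y<s)}{(s+\epsilon)^2}\,ds\le1+c\ln(1+1/\epsilon). \tag{5}$$
Put $\epsilon_i=\sigma_i^2/S+1/D$, so that $\sum_i\epsilon_i=2$. Define
$$H(\lambda)=\sum_{i,a}\frac{\sigma_i^2}{d^i_\lambda(a)+\epsilon_i},\qquad H=\max_\lambda H(\lambda).$$

**Lemma 5.4 (Few small margins).** Under Assumption 3.1, for each $u>0$ we have $H=O(KS(\phi\ln D+u))$ with probability at least $1-e^{-u}$. In particular, $\mathbb EH=O(K\phi S\ln D)$.

*Proof.* Fix $\lambda$ and choose $j$ with $\lambda_j\ge1/(m+1)$. The event $d^i_\lambda(a)<s$ confines $\theta^i_j(a)$ to an interval of length at most $2(m+1)s$ determined by the other entries. By (5),
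$$\mathbb EH(\lambda)\le KS\mu,\qquad\mu:=1+2(m+1)\phi\ln(1+D).$$
Since $\sigma_i^2/\epsilon_i\le S$, the variable $H(\lambda)/(KS)$ is a sum of $D$ independent terms in $[0,1]$. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{H(\lambda)/(KS)}\le e^{2\mu}$.

Each margin is $1$-Lipschitz in $\lambda$ for the $\ell_1$ norm, and the simplex has a $1/D$-net of size at most $(3mD)^m$. Because $\epsilon_i\ge1/D$, the value $H$ is at most twice the maximum of $H(\lambda)$ over the net. Markov's inequality and a union bound give
$$\Pr\bigl(H>2KS(2\mu+m\ln(3mD)+u)\bigr)\le e^{-u}.\qquad∎$$

For $a\ne x_*^i$, let $\Delta^i(a)=\min\{\Delta(x):x^i=a\}$. Set $\Delta^i(a)=\infty$ if $a=x_*^i$ or the instance is infeasible. Define
$$J=\sum_{i,a}\frac1{\Delta^i(a)+1/N}.$$

**Lemma 5.5 (Isolation, after [3]).** Under Assumption 3.1, $\Pr(\Delta^i(a)<s)\le(m+1)\phi s$. Hence $\mathbb EJ=O(K\phi D\ln(1+N))$.

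*Proof.* Let $c$ be the least cost of a feasible decomposition with $x^i\ne a$, or $\infty$ if there is none. Let $U$ be the set of $y\in\mathbb R^{m+1}$ such that, when $\theta^i(a)$ is replaced by $y$, some feasible $x$ with $x^i=a$ costs less than $c$. This set does not depend on $\theta^i(a)$, and it is closed under decreasing coordinates.

If $\Delta^i(a)<s$, then $c=L_0$, $\theta^i(a)\notin U$ and $\theta^i(a)-s\mathbf1\in U$. Subtract $s$ from the coordinates one at a time, in a fixed order. The vector enters $U$ at some step $j$. Given all other entries, entry at step $j$ confines $\theta^i_j(a)$ to an interval of length $s$. A union bound over $j$ proves the first claim, and (5) gives the second. ∎

We can now state the upper bound.

**Theorem 5.6 (Upper bound).** Let Assumption 3.2 hold.

(a) On every feasible instance, with probability at least $1-\delta$, Algorithm 1 has
$$\mathcal L_N\le KD+31\sqrt{K\Lambda N}\sum_i\sigma_i.$$

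(b) Let Assumption 3.1 also hold, take $\delta=1/(DN)$, and put $\ell=\ln(KDN)$. Then
$$\mathbb E\mathcal L_N=O\Bigl(KD+K\phi S\ell^2+\min\bigl\{\ell\sqrt{K\phi SN},\ K\phi DS\ell^2\bigr\}\Bigr).$$

**Remark 5.1.** Part (a) preserves the worst-case rate. Part (b) replaces the $\ell_1$ norm of the noise levels by their $\ell_2$ norm $\sqrt S$. Its expectation covers both the instance and the noise.

*Proof of Theorem 5.6.* Part (a) follows from Lemma 5.2, using $M\le N$, $\sqrt S\le\sum_i\sigma_i$ and $Q(z)\le\sqrt{KN}\sum_i\sigma_i$.

For (b), we bound $Q(z)$ in terms of $\mathcal L_N$ itself, as in the self-bounding analysis of [16]. We use the fact that $y\le A+\sqrt{By}$ implies $y\le2A+B$. The failure event of Lemma 5.1 contributes at most $\delta DN=1$ to the expectation, so we work on its complement.

*Reference $z=\bar x$.* Summing Lemma 5.3 over the rounds gives
$$\sum_i\sum_{a\ne\bar x^i}N^i(a)\bigl(d^i_\lambda(a)+\epsilon_i\bigr)\le\mathcal L_N+(m+3)N.$$
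By Cauchy–Schwarz, $Q(\bar x)^2\le H(\mathcal L_N+(m+3)N)$. Lemma 5.2 then yields
$$\mathcal L_N=O\bigl(KD+\Lambda H+\sqrt{(S+H)\Lambda N}\bigr). \tag{6}$$

*Reference $z=x_*$.* For every domain $i$,
$$\sum_{a\ne x^i_*}N^i(a)\bigl(\Delta^i(a)+1/N\bigr)\le\mathcal L_N+1.$$
Multiply by $\sigma_i^2$, sum over $i$, and apply Cauchy–Schwarz to get $Q(x_*)^2\le SJ(\mathcal L_N+1)$. The same inequality gives
$$M\le\sum_i\sum_{a\ne x_*^i}N^i(a)\le J(\mathcal L_N+1). \tag{7}$$
So $\mathcal L_N\le KD+31\sqrt{\Lambda SJ(\mathcal L_N+1)}$, and therefore
$$\mathcal L_N=O(KD+\Lambda SJ). \tag{8}$$

Take expectations in (6) and (8). Lemmas 5.4 and 5.5, Jensen's inequality and $\Lambda=O(\ell)$ give the claim. ∎

## 6 Lower Bound for All Algorithms

### 6.1 The Hard Ensemble

From here on, implied constants are absolute unless stated otherwise. Let $K=2$ and $m=1$, and let the noise be Gaussian with variance $\sigma_i^2$, independently in each coordinate. For $\phi\ge256$, put $b=64/\phi\le1/4$. Draw the following independently for each domain:

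- $u_i$ with density $\psi(u)=2\sin^2(\pi u)$ on $[0,1]$;
- $v_i$ uniform on $[0,1]$;
- $w_i$ with density $2w$ on $[0,1]$;
- $r_i$ uniform on $[1/2,1]$.

The threshold is $L_1=L=5bD/6$, and the menus are:

| Target | Latency | Cost |
|---|---|---|
| 1 (fast) | $bu_i$ | $b(v_i+r_iw_i)$ |
| 2 (cheap) | $b(u_i+w_i)$ | $bv_i$ |

The pair $(w_i,r_iw_i)$ has density $4$ on a triangle. A domain's four entries therefore have joint density at most $8/b^4$, supported in $[0,2b]^4$. Confining one entry to an interval of length $s$ leaves volume at most $s(2b)^3$, and hence probability at most $64s/b$. So the ensemble is $\phi$-smooth.

Say that $x$ *takes* item $i$ if $x^i=2$. Let $W(x)$ and $P(x)$ be the sums of $w_i$ and $r_iw_i$ over the taken items. With $\kappa=5D/6-\sum_iu_i$,
$$F_1(x)-L=b\bigl(W(x)-\kappa\bigr),\qquad F_0(x)-F_0(y)=b\bigl(P(y)-P(x)\bigr). \tag{9}$$
Thus (1) is a knapsack problem with unknown capacity $\kappa$. By Hoeffding's inequality, $\kappa\in[D/4,5D/12]$ with probability at least $1-1/D$ for large $D$. In that case the instance is feasible.

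### 6.2 Theoretical Analysis

The first lemma shows that latency and cost can be exchanged in very small amounts.

**Lemma 6.1 (Fine exchange, after [4, 5]).** There is a constant $c_0\ge1$ such that the following holds for all large $D$, with $\Gamma=c_0\ln^2D/D$. Fix $\kappa'\in[D/4,D/2]$. With probability at least $1-1/D$ over $(w,r)$, there are $\rho\in[1/2,1]$ and $y$ such that $W(y)\le\kappa'$ and every $x$ satisfies
$$P(y)-P(x)\ge\rho\bigl(\kappa'-W(x)\bigr)+\sum_{i:\,x^i\ne y^i}w_i|r_i-\rho|-\Gamma. \tag{10}$$

*Proof.* Let $k=\lceil64\ln D\rceil$.

*Step 1: subset sums.* Let $X_1,\dots,X_k$ be independent with density $|x|$ on $[-1,1]$. We claim that, with probability at least $1-D^{-2}$, every $z\in[0,1]$ has a subset sum of the $X_l$ in $[z-2/D,z]$.

Put $A_0=[0,1/D]$ and $A_l=A_{l-1}\cup((A_{l-1}+X_l)\cap[0,1])$. Every point of $A_l$ exceeds some subset sum by an amount in $[0,1/D]$. Let $q_l$ be the measure of $A_l$. Given $X_1,\dots,X_{l-1}$, the mean of $q_l-q_{l-1}$ is
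$$\int_{[0,1]\setminus A_{l-1}}\int_{A_{l-1}}|z-z'|\,dz'\,dz\ge\frac{q_{l-1}(1-q_{l-1})}8.$$
Indeed, the distance to a fixed point has integral at least $q^2/4$ over any set of measure $q$, and one of the two sets has measure at least $1/2$.

Let $Y_l=1/q_l-1$. Since $q_l\le2q_{l-1}$, we have $Y_{l-1}-Y_l\ge(q_l-q_{l-1})/(2q_{l-1}^2)$. Hence $\mathbb EY_l\le\frac{15}{16}\mathbb EY_{l-1}$, and $\mathbb E(1-q_k)\le\mathbb EY_k\le D^{-3}$. So $1-q_k<1/D$ with probability at least $1-D^{-2}$. In that case $A_k$ meets $[z-1/D,z]$ for every $z\in[1/D,1]$. For smaller $z$, the empty sum works.

*Step 2: construction of $y$.* Sort the items by decreasing $r_i$. The weights remain i.i.d., and we extend them to an infinite i.i.d. sequence. Start with capacity $\kappa'$ and proceed as follows.

1. Take items in order until the remaining capacity lies in $(k,k+1]$.
2. Take each of the next $k$ items with probability $1/2$.
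3. Take subsequent items in order until the remaining capacity $z$ lies in $[0,1]$.
4. Reverse some decisions of stage 2 so that the remaining capacity lies in $[0,2/D]$.

Stage 1 ends at a stopping time. Reversing the decisions of stage 2 thus changes the weight by independent amounts with density $|x|$, and Step 1 makes stage 4 possible. The mean weight is $2/3$. By Hoeffding's inequality, stage 1 uses at most $7D/8$ items and stage 3 at most $3k$, except with probability $e^{-\Omega(D)}+e^{-2k/3}$. Then $y$ uses only real items. It takes every item before a window of $4k$ consecutive items, and none after it.

*Step 3: the inequality.* Divide $[1/2,1]$ into cells of length $8k/D$, ignoring a final shorter cell. Each cell contains $16k$ of the $r_i$ on average. By a Chernoff bound, all cells contain more than $4k$, except with probability $De^{-4k}$. Then the values $r_i$ in the window span at most $16k/D$. Let $\rho$ be one of them. We have
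$$(P-\rho W)(y)-(P-\rho W)(x)=\sum_{i:\,x^i\ne y^i}\pm\,w_i|r_i-\rho|,$$
and every sign outside the window is positive. Making the signs inside the window positive changes the sum by at most $128k^2/D$. Together with $W(y)\ge\kappa'-2/D$, this proves (10). For large $D$, the failure probabilities add up to at most $1/D$. ∎

The second lemma shows that no algorithm can place the E2E latency more accurately than the pooled noise allows.

**Lemma 6.2 (Missing the threshold).** Let $n\ge\max_i\sigma_i^2/b^2$ be an integer. For every algorithm and every $t\le n$,
$$\Pr\Bigl(|F_1(x_t)-L|\ge\tfrac1{20}\sqrt{S/n}\Bigr)\ge\tfrac13.$$

*Proof.* Condition on $(v,w,r)$, the cost noise and the algorithm's internal randomness. Whichever target is used, domain $i$ reports $bu_i$ plus a known shift plus noise. So $W(x_t)$ is a function $\hat\kappa(Y)$ of an array $Y$ that holds $n$ independent $\mathcal N(bu_i,\sigma_i^2)$ observations for each $i$.

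Put $s=\sqrt{S/n}/(10b)$ and $\alpha_i=s\sigma_i^2/S$, so that $\sum_i\alpha_i=s$. We compare the laws of $(u,Y)$ and $(u+\alpha,Y)$. Since $\|(\sqrt\psi)'\|_2^2=\pi^2$, the Hellinger affinity between $\psi$ and its shift by $\alpha_i$ is at least $1-\pi^2\alpha_i^2/2$. The observations of domain $i$ contribute a factor $\exp(-nb^2\alpha_i^2/(8\sigma_i^2))$. Using $nb^2\ge\sigma_i^2$, the total affinity $\mathcal A$ satisfies
$$\mathcal A\ge1-\Bigl(\frac{\pi^2}2+\frac18\Bigr)nb^2\sum_i\frac{\alpha_i^2}{\sigma_i^2}=1-\frac{\pi^2/2+1/8}{100}>0.949.$$
The total variation distance is thus at most $\sqrt{1-\mathcal A^2}<1/3$.

Since $\kappa(u+\alpha)=\kappa(u)-s$, the events $|\hat\kappa(Y)-\kappa(u)|<s/2$ and $|\hat\kappa(Y)-\kappa(u+\alpha)|<s/2$ are disjoint. Their probabilities differ by at most $1/3$, so the first has probability at most $2/3$. Now apply (9). ∎

**Theorem 6.3 (Lower bound).** There are absolute constants $c>0$ and $D_0$ with the following property. Let $D\ge D_0$, $K\ge2$, $m\ge1$, $\phi\ge256$ and $N\ge\phi^2$. Let the noise be Gaussian with any levels $\sigma_i\in(0,1]$. Then there are thresholds and a $\phi$-smooth ensemble on which every algorithm, even one that knows the ensemble, has
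$$\mathbb E\max\{R_N,V_N\}\ge c\Bigl(D+\min\Bigl\{\sqrt{SN},\ \frac{\phi DS}{\ln^4D}\Bigr\}\Bigr).$$

**Remark 6.1 (Tightness).** For fixed $K$, $m$ and $\phi\ge256$, Theorems 5.6 and 6.3 give the minimax rate
$$\widetilde\Theta\bigl(D+\min\{\sqrt{SN},DS\}\bigr).$$
This includes $N<\phi^2$, where $\sqrt{SN}\le\phi D$ and the $\Omega(D)$ argument below still applies. The saturation level $\phi DS$ is tight in $\phi$ as well.

**Remark 6.2 (Polling rates).** Put $\Sigma=\sum_i(R^i)^2\tau^i$. In the time units of [1], the rate of Remark 6.1 is $D\tau^{\mathrm{DM}}+\min\{\sqrt{T\Sigma},D\Sigma\}$. Fix the total polling rate $\sum_i1/\tau^i$ and ignore the other restrictions on the $\tau^i$. Then $\Sigma$ is minimized by $1/\tau^i\propto R^i$. The worst-case term $\sum_iR^i\sqrt{\tau^i}$ would instead suggest $1/\tau^i\propto(R^i)^{2/3}$.

*Proof of Theorem 6.3.* It suffices to prove each of the two terms on its own ensemble and take the harder one.

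*The term $D$.* Let all entries be independent and uniform on $[0,1]$, with $L_j=D$ for $j\ge1$. Every round has nonnegative regret. The first has expected regret $D(\frac12-\frac1{K+1})\ge D/6$.

*Reduction to $K=2$, $m=1$.* Pad the hard ensemble with independent entries, uniform on $[1/2,1]$, and give each extra SLA the threshold $D$. Each extra target is dominated in cost and latency by target 1. An algorithm for the padded ensemble can be simulated on the original one, with target 1 replacing each extra target. This increases neither $R_N$ nor $V_N$.

*Choice of horizon.* Let $n_0=S/(240b\Gamma)^2$. If $n_0<1$, then $\phi DS/\ln^4D=O(1)$, and the term $D$ suffices. Otherwise put
$$n=\min\{N,\lfloor n_0\rfloor\},\qquad\eta=\tfrac1{20}\sqrt{S/n}\ \ge12b\Gamma.$$
Lemma 6.2 applies, because $N\ge1/b^2$ and, for large $D$, $\lfloor n_0\rfloor\ge n_0/2\ge S/b^2$.

*The good event.* Put $\Delta_0=1/(100\phi D)$. Let $\mathcal G$ be the event that $\kappa\in[D/4,D/2]$, the conclusion of Lemma 6.1 holds with $\kappa'=\kappa$, and $\Delta(x)\ge\Delta_0$ for all $x\ne x_*$. The capacity $\kappa$ is independent of $(w,r)$. By Lemmas 6.1 and 5.5,
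$$\Pr(\mathcal G^c)\le2/D+4D\phi\Delta_0\le1/12.$$

Write $\mathrm{reg}(x)=F_0(x)-L_0$ and $\mathrm{exc}(x)=F_1(x)-L$. On $\mathcal G$, the decomposition $y$ of Lemma 6.1 is feasible. So (9) and (10) give
$$\mathrm{reg}(x)\ge-\rho\,\mathrm{exc}(x)-b\Gamma. \tag{11}$$
Since $\rho\in[1/2,1]$, it follows that $\mathrm{reg}(x)+2\,\mathrm{exc}(x)^+\ge\frac12|\mathrm{exc}(x)|-b\Gamma$. By Lemma 6.2,
$$\mathbb E\bigl[\mathbf1_{\mathcal G}(R_n+2V_n)\bigr]\ge n\Bigl(\Bigl(\frac13-\frac1{12}\Bigr)\frac\eta2-\frac\eta{12}\Bigr)=\frac{\sqrt{Sn}}{480}. \tag{12}$$
If $n=N$, we are done, since $\max\{R_N,V_N\}$ is nonnegative and at least $(R_N+2V_N)/3$.

*Longer horizons.* If $n<N$, we must show that negative regret in later rounds cannot cheaply undo (12). On $\mathcal G$, any $x$ with $\mathrm{reg}(x)<0$ has $\mathrm{exc}(x)=\Delta(x)\ge\Delta_0$. Put
$$A=2+b\Gamma/\Delta_0=O(\ln^2D).$$
Then (11) gives $\mathrm{reg}(x)+A\,\mathrm{exc}(x)^+\ge0$ for every $x$. Hence $R_N+AV_N\ge R_n+2V_n$ on $\mathcal G$, and
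$$\mathbb E\max\{R_N,V_N\}\ge\frac{\sqrt{Sn_0/2}}{480(1+A)}=\Omega\Bigl(\frac{\phi DS}{\ln^4D}\Bigr).\qquad∎$$

## 7 Comparison with Odin

### 7.1 The Baseline

Use the hard ensemble with $\phi=256$, so that $b=1/4$, and with all $\sigma_i=1$. Run Odin [1] with the identity kernel $k(a,a')=\mathbf1\{a=a'\}$, regularizer $1$ and norm bound $B=1$. This bound is valid because all entries lie in $[0,1/2]$.

For an entry with $n=n^i_t(a)$ reports whose sum is $Y$, Odin's lower confidence bound in round $t$ is
$$\underline\theta_t=\frac Y{n+1}-\frac{\beta_t}{\sqrt{n+1}},\qquad\beta_t=1+\sqrt{2\bigl(\gamma_t+1+\ln(2D/\delta)\bigr)}.$$
The information gain, with repeated queries allowed, satisfies $\frac12\ln(1+t)\le\gamma_t\le\ln(1+t)$. Odin minimizes the sum of the cost bounds subject to the sum of the latency bounds being at most $L$.

We use the one-dimensional case of [17, Theorem 1]. For independent standard Gaussians $\xi_l$, with probability at least $1-\delta'$, every $n\ge0$ satisfies
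$$\Bigl|\sum_{l\le n}\xi_l\Bigr|\le\sqrt{2(n+1)\ln(\sqrt{n+1}/\delta')}.$$
Apply this to the $4D$ entries with $\delta'=\delta/(4D)$. The noise in $Y/(n+1)$ is then at most $(\beta_t-1)/\sqrt{n+1}$ in absolute value. Since $0\le\theta\le1$ and $n+1\le t$, with probability at least $1-\delta$ every entry satisfies, in every round,
$$\frac1{\sqrt t}\le\theta-\underline\theta_t\le\frac{2\beta_t}{\sqrt{n+1}}. \tag{13}$$

### 7.2 Violation of the Baseline

**Theorem 7.1.** There are absolute constants $c,C,D_0>0$ such that the following holds in the setting of Section 7.1. If $D\ge D_0$, $N\ge C\ln^4D$ and $\delta\in[1/D,1/2]$, then with probability at least $1-\delta-3/D$ the instance is feasible and Odin has
$$V_N\ge c\min\{D\sqrt N,\ D^3/\ln^2D\}.$$

**Remark 7.1.** The proof uses only the form of the auxiliary problem and (13), with nondecreasing $\beta_t=O(\sqrt{\ln(Dt)})$. It applies to any per-domain confidence bounds with these properties.

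**Remark 7.2.** Both terms are tight for Odin up to logarithmic factors. Under (13), optimism gives $\Delta(x_t)\le\sum_i2\beta_N/\sqrt{1+n^i_t(x^i_t)}$. Summing over the $M\le N$ rounds with $x_t\ne x_*$ gives $\mathcal L_N\le4\beta_ND\sqrt{2M}$. By (7), it follows that $\mathcal L_N\le32\beta_N^2D^2J+1$, and the right side has expectation $\widetilde O(D^3)$.

*Proof of Theorem 7.1.* Put $n=\min\{N,\lfloor(D/(4\Gamma))^2\rfloor\}$ and $\eta=D/\sqrt n$. Then $n\le D^4$, so $\beta_n^2=O(\ln D)$. For large $D$, we also have $n\ge C\ln^4D$ and $\eta/b\le D/12$. With the stated probability, all of the following hold:

- the bounds (13);
- $\kappa\in[D/4,5D/12]$;
- the conclusion of Lemma 6.1 with $\kappa'=\kappa+\eta/b$;
- $H=O(D\ln D)$, by Lemma 5.4.

The resulting $y$ has $F_1(y)\le L+\eta$. By the left side of (13), it is feasible for Odin's auxiliary problem in every round $t\le n$. So the optimistic cost of $x_t$ is at most that of $y$. The domains on which they agree cancel, leaving
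$$F_0(x_t)-F_0(y)\le\sum_{i:\,x^i_t\ne y^i}\frac{2\beta_n}{\sqrt{1+n^i_t(x^i_t)}}. \tag{14}$$

Let $M_i$ count the rounds $t\le n$ with $x^i_t\ne y^i$, and put $Z=\sum_iM_i\,bw_i|r_i-\rho|$. Combine (9), (10) and (14), and sum over $t\le n$:
$$\rho\sum_{t\le n}\bigl(\eta-\mathrm{exc}(x_t)\bigr)\le nb\Gamma+4\beta_n\sum_i\sqrt{M_i}-Z. \tag{15}$$

For $\lambda=(1,\rho)/(1+\rho)$, both margins of domain $i$ equal $bw_i|r_i-\rho|/(1+\rho)$. Here $\epsilon_i=2/D$, so Cauchy–Schwarz gives $\sum_i\sqrt{M_i}\le\sqrt{H(Z+2n)}$. Since $4\beta_n\sqrt{HZ}-Z\le4\beta_n^2H$, the right side of (15) is at most
$$nb\Gamma+4\beta_n^2H+4\beta_n\sqrt{2Hn}.$$
Using $\rho\ge1/2$ and $b=1/4$, we obtain
$$V_N\ge\sum_{t\le n}\mathrm{exc}(x_t)\ge D\sqrt n-\frac{n\Gamma}2-O(D\ln^2D)-O(\sqrt{Dn}\,\ln D).$$
The first subtracted term is at most $D\sqrt n/8$ by the choice of $n$. So are the other two, once $C$ and $D_0$ are large enough. Hence $V_N\ge D\sqrt n/2$, which proves the claim. ∎

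## 8 Conclusion

For independent smooth domains with finite menus, and for fixed $K$, $m$ and $\phi\ge256$, the minimax rate of online SLA decomposition is $D+\min\{\sqrt{SN},DS\}$ up to logarithmic factors. Capping the sample counts and pooling the confidence widths attains it. On our example with unit noise, Odin's per-domain widths lose a factor of about $\sqrt D$ at intermediate horizons and about $D$ at long ones.

Our bounds do not determine the logarithmic factors, the dependence on $K$ and $m$, or the dependence on $\phi$ before saturation. They also do not cover continuous targets, where a single domain with a smooth Gaussian process prior can already force regret of order $\sqrt N$ [18].
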